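\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb,mathtools}
\usepackage{fullpage}
\usepackage{enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\def\R{\mathbb{R}}
\def\bx{\boldsymbol{x}}
\def\by{\boldsymbol{y}}
\def\bz{\boldsymbol{z}}
\def\bp{\boldsymbol{p}}
\def\bc{\boldsymbol{c}}
\def\bs{\boldsymbol{s}}
\def\bl{\boldsymbol{\ell}}
\def\bmu{\boldsymbol{\mu}}
\def\brho{\boldsymbol{\rho}}
\def\bpi{\boldsymbol{\pi}}
\def\one{\boldsymbol{1}}
\def\Xbal{X^{\mathrm{bal}}}
\def\leq{\leqslant}
\def\geq{\geqslant}

\begin{document}

\title[Balanced workloads without polymatroids]{Balanced workloads without polymatroids: a lattice between the two lexicographic optima}
\author{Claude}
\date{Autonomous unpublished manuscript}

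\begin{abstract}
An assignment of divisible tasks to workers is balanced if no work can be handed from a worker to a less loaded one. When a task weighs the same on every worker, all balanced assignments give the same loads, and these loads are lexicographically optimal both from the top and from the bottom. We describe what replaces this single load vector in the weighted and nonlinear models of Deschamps and Meunier. The balanced load vectors form a complete lattice, whose least and greatest elements are the two lexicographic optima. The balanced assignments form a contractible set, onto which all assignments can be deformed while both lexicographic criteria improve. Every finite lattice occurs as a sublattice, even with weights arbitrarily close to one.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Fix a bipartite graph $G=(U,W,E)$, whose vertices are \emph{tasks} $u\in U$ and \emph{workers} $w\in W$, and in which no task is isolated. We write $\delta(v)$ for the set of edges at a vertex $v$ and $N(v)$ for its neighborhood. Each vertex $v$ carries a continuous map $f_v\colon\R_{\geq0}^{\delta(v)}\to\R$ that is strictly increasing in each variable. Each task $u$ has a demand $d_u>f_u(\boldsymbol 0)$, which $f_u$ exceeds somewhere on each coordinate axis. The \emph{assignments} are the points of the non-empty compact set
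\[
X\coloneqq\{\bx\in\R_{\geq0}^E\colon f_u(\bx_{\delta(u)})=d_u\;\forall u\in U\}.
\]
The \emph{load vector} $\bl(\bx)$ of an assignment has components $\ell_w(\bx)\coloneqq f_w(\bx_{\delta(w)})$, the largest and smallest of which are denoted by $\ell^{\max}(\bx)$ and $\ell^{\min}(\bx)$. An instance is \emph{linear} if each $f_u$ is the sum of its variables and $\ell_w(\bx)=\sum_{e\in\delta(w)}a_ex_e$ with coefficients $a_e>0$. (Coefficients in the demand constraints can be removed by rescaling the variables.)

An assignment $\bx$ is \emph{balanced} if $x_{uw}>0$ implies $\ell_w(\bx)\leq\ell_{w'}(\bx)$ for all $w'\in N(u)$. Let $\Xbal$ be the set of balanced assignments and $B\coloneqq\bl(\Xbal)$. Following Frank and Murota~\cite{FM}, we call a member of a set of vectors \emph{dec-min} if its components, sorted decreasingly, form a lexicographically smallest sequence. It is \emph{inc-max} if its components, sorted increasingly, form a lexicographically largest sequence. The following is classical.

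\begin{proposition}\label{prop:classical}
In a linear instance with all coefficients equal to $1$, the set $B$ is a single point. This point is the unique dec-min load vector and the unique inc-max load vector.
\end{proposition}

The load vectors are then the bases of a polymatroid, and the proposition belongs to the theory of Megiddo~\cite{Meg} and Fujishige~\cite{Fuj}; see Hajek~\cite{Haj90} and~\cite[Theorems~2.1 and~2.4]{FM}. Deschamps and Meunier~\cite{DM} found that something survives without the polymatroid. In a linear instance where the loads cannot be made equal, minimizing $\ell^{\max}-\ell^{\min}$ optimizes both $\ell^{\max}$ and $\ell^{\min}$ \cite[Theorem~1.2]{DM}. In a nonlinear model on a connected graph, with negative $x_e$ allowed, unequal loads can always be replaced by equal loads lying strictly between the former extremes \cite[Theorem~1.3]{DM}. Both results concern the two extreme loads only. We ask about all the others: \emph{what becomes of the single point of Proposition~\ref{prop:classical} when there is no polymatroid?}

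It is known that $B$ can have several points. The balanced assignments are the equilibria of a nonatomic game in which each piece of work chooses a least loaded worker. Gonczarowski and Tennenholtz~\cite{GT} studied this game for loads that are monotone functions of a separable sum. They showed that strong equilibria exist and share the same loads, whereas ordinary equilibria need not. Non-uniqueness also occurs with unit coefficients on infinite graphs, where Hajek~\cite{Haj96} studied the smallest and largest balanced load vectors. We know of no description of $B$ or $\Xbal$ in the present model. Our main result gives one for $B$. Vectors are compared componentwise.

\begin{theorem}\label{thm:lattice}
The set $B$ is a complete lattice. Its least element $\bl^-$ is the unique dec-min load vector, and its greatest element $\bl^+$ is the unique inc-max load vector. Moreover, $B$ is a contractible union of finitely many polytopes, whose dimensions are at most the maximal number of vertex-disjoint cycles of $G$.
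\end{theorem}

The equality between the two lexicographic optima thus becomes an inequality that holds worker by worker: \emph{relieving the most loaded workers first gives nobody more work than supplying the least loaded workers first, and every balanced assignment lies in between.} Note that $B$ is polyhedral however nonlinear the $f_v$ are, and that it is a single point when $G$ is a forest.

The theorem tells us how the two criteria can be traded against each other. Say that $\bmu'\in\R^W$ is \emph{tighter} than $\bmu\in\R^W$ if there is a non-empty set $D\subseteq W$ such that the two vectors agree outside $D$ and
\[
\min_{v\in D}\mu_v<\mu'_w<\max_{v\in D}\mu_v\qquad\text{for all $w\in D$.}
\]
For $|D|=2$ this is essentially Hammond's equity principle~\cite{Ham}. A tighter vector is strictly better in both lexicographic orders. For $\theta\in\R$, define $\bc^\theta\in\R^W$ by letting $c_w^\theta$ be the point of $[\ell_w^-,\ell_w^+]$ closest to $\theta$.

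\begin{corollary}\label{cor:path}
All the vectors $\bc^\theta$ belong to $B$, and they are exactly the load vectors that admit no tighter load vector.

Suppose moreover that the loads cannot be made equal. Let $\alpha\coloneqq\min_X\ell^{\max}$ and $\beta\coloneqq\max_X\ell^{\min}$. Then $\bc^{(\alpha+\beta)/2}$ has maximum $\alpha$ and minimum $\beta$, and it is the unique load vector whose vector of pairwise differences $(|\ell_w-\ell_{w'}|)_{w\neq w'}$ is dec-min.
\end{corollary}

The second part is a lexicographic form of~\cite[Theorem~1.2]{DM}. When the differences are minimized one after the other, each worker who ends above the midpoint has exactly their dec-min load, and each worker who ends below it has exactly their inc-max load. Theorem~\ref{thm:lattice} and Corollary~\ref{cor:path} are proved in Section~\ref{sec:lattice}.

Our second theorem concerns the assignments themselves. It is a counterpart of~\cite[Theorem~1.3]{DM} in which the sign constraints are kept and the improvement is continuous.

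\begin{theorem}\label{thm:retract}
There is a continuous map $h\colon X\times[0,1]\to X$ with the following properties.
\begin{itemize}
\item For all $\bx\in X$, we have $h(\bx,0)=\bx$ and $h(\bx,1)\in\Xbal$.
\item For all $\bx\in\Xbal$ and all $t$, we have $h(\bx,t)=\bx$.
\item For all $\bx\in X$ and $s<t$, either $h(\bx,t)=h(\bx,s)$, or $\bl(h(\bx,t))$ is tighter than $\bl(h(\bx,s))$.
\end{itemize}
Moreover, $\Xbal$ is contractible.
\end{theorem}

One deformation therefore retracts all sublevel sets of $\ell^{\max}$, of $-\ell^{\min}$, and of $\ell^{\max}-\ell^{\min}$ onto their balanced parts. The proof is in Section~\ref{sec:retract}.

By analogy with stable matchings, which give precisely the finite distributive lattices~\cite{Bla}, one might expect $B$ to be distributive. Our last theorem rules out every non-trivial lattice identity, even for coefficients arbitrarily close to those of Proposition~\ref{prop:classical}.

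\begin{theorem}\label{thm:universal}
Fix a rational $\varepsilon>0$. Consider the linear instances with rational demands in which every task has at most two neighbors and every coefficient is $1$ or $1+\varepsilon$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For every finite lattice $\Lambda$ with at least two elements, there are such an instance and numbers $\lambda<\lambda'$ for which $B\cap\{\lambda,\lambda'\}^W$ is a sublattice of $B$ isomorphic to $\Lambda$, and $B\cap[\lambda,\lambda']^W$ is the union of the simplices spanned by the chains of this sublattice.
\item Given such an instance and a rational $C$, deciding whether some balanced $\bx$ satisfies $\ell^{\min}(\bx)<C<\ell^{\max}(\bx)$ is $\mathsf{NP}$-complete.
\end{enumerate}
\end{theorem}

In contrast with (ii), each of the two inequalities alone can be tested in polynomial time. Theorem~\ref{thm:universal} is proved in Section~\ref{sec:universal}. Section~\ref{sec:ex} contains small examples, and Section~\ref{sec:concl} discusses uniqueness, algorithms, and an open question.

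\section{Counter-examples to stronger statements}\label{sec:ex}

\subsection{The set \texorpdfstring{$B$}{B} need not be convex, and the three lexicographic criteria can disagree}
Take two workers $w_1,w_2$ and two tasks $u_1,u_2$ of demand $1$. The edge $u_iw_j$ has coefficient $1$ if $i=j$ and $3$ otherwise. Add a worker $w_3$, a task of demand $2$ adjacent to $w_3$ only, and a task of demand $1$ adjacent to $w_1$ and $w_3$, all new coefficients being $1$. Let $t$ be the part of this last task performed by $w_1$.

In a balanced assignment, $w_1$ and $w_2$ have the same load $\lambda$. Otherwise the less loaded one would perform all of $u_1$ and $u_2$ and have load at least $4$, while the other would have load at most $1$. For given $t$, the common loads that $w_1$ and $w_2$ can reach form the interval $[1+3t/4,3+t/4]$, and $w_3$ has load $3-t$. Balance requires $t=1$ if $\lambda<3-t$, and $t=0$ if $\lambda>3-t$. Hence $B$ is the broken line through
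\[
(7/4,\,7/4,\,2),\qquad(2,2,2),\qquad(3,3,3).
\]
Now add two workers, each alone on a task, with loads $1$ and $4$. Equal loads become impossible. The first three workers get $(7/4,7/4,2)$ in the dec-min vector, $(3,3,3)$ in the inc-max vector, and $(5/2,5/2,5/2)$ when the differences are dec-min. So~\cite[Theorem~1.2]{DM} does not extend verbatim to the lexicographic criteria.

\subsection{The deformation of Theorem~\ref{thm:retract} cannot be a retraction onto the dec-min assignments}
Take $G=K_{2,2}$, with each $f_u$ the sum of its variables, $d_u=1$, and $\ell_w(\bx)=\sqrt{x_{u_1w}}+\sqrt{x_{u_2w}}$. The balanced assignments are those with $x_{u_1w_1}=x_{u_2w_2}=t$ for some $t\in[0,1]$, and both loads are then $\sqrt t+\sqrt{1-t}$. Exactly two assignments realize $\bl^-=(1,1)$, whereas $X$ is connected.

\subsection{The two optima need not be comparable for integers or for teams}
The first example is from~\cite[Section~2.9]{FM}. A single task of demand $2$ is shared by two workers with coefficients $1$ and $2$. Among integer assignments, the dec-min load vector is $(2,0)$ and the inc-max load vector is $(1,2)$.

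Convexity of the set of load vectors is not enough either. Let three workers have initial loads $3,0,1$, and let a divisible unit task require either the first two workers together or the third one alone. The load vectors are the $(3+t,t,2-t)$ with $t\in[0,1]$. The dec-min one is $(3,0,2)$ and the inc-max one is $(4,1,1)$.

\section{Proof of Theorem~\ref{thm:lattice}}\label{sec:lattice}

We use sub- and supersolutions, in the spirit of Perron's method and of Tarski's fixed point theorem~\cite{Tar}. Four lemmas precede the proof of the theorem, and Corollary~\ref{cor:path} is derived at the end of the section.

For $F\subseteq E$, let $X_F$ be the set of assignments supported in $F$. The intermediate value theorem provides two operations.
\begin{itemize}
\item \emph{Transfer.} Let $\bx\in X$, $x_{uw}>0$, and $w'\in N(u)\setminus\{w\}$. There are assignments arbitrarily close to $\bx$ that differ from it only by a smaller $x_{uw}$ and a larger $x_{uw'}$. If $\ell_w(\bx)>\ell_{w'}(\bx)$, a small transfer makes the load vector tighter. Hence a load vector that admits no tighter load vector belongs to $B$.
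\item \emph{Completion.} Suppose that $F$ meets $\delta(u)$ for every task $u$, and that $\by\geq\boldsymbol0$ is supported in $F$ and satisfies $f_u(\by_{\delta(u)})\leq d_u$ for all $u$. Raising one component per task gives an $\bx\in X_F$ with $\bx\geq\by$.
\end{itemize}

For $\bmu\in\R^W$, set
\[
E(\bmu)\coloneqq\Big\{uw\in E\colon\mu_w=\min_{v\in N(u)}\mu_v\Big\}\qquad\text{and}\qquad X(\bmu)\coloneqq X_{E(\bmu)}.
\]
Thus $\bmu\in B$ if and only if $\bl(\bx)=\bmu$ for some $\bx\in X(\bmu)$. We call $\bmu$ an \emph{upper} vector if $\bl(\bx)\leq\bmu$ for some $\bx\in X(\bmu)$, and a \emph{lower} vector if $\bl(\bx)\geq\bmu$ for some $\bx\in X(\bmu)$. Such an $\bx$ is a \emph{witness}. For large $M$, the vector $M\one$ is upper and $-M\one$ is lower. The symbols $\wedge$ and $\vee$ applied to vectors denote the componentwise minimum and maximum.

The first lemma is a linking statement of the kind introduced by Mendelsohn and Dulmage~\cite{MD}.

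\begin{lemma}\label{lem:link}
If $\bx,\by\in X_F$ and $\bl(\bx)\leq\bmu\leq\bl(\by)$, then $\bl(\bz)=\bmu$ for some $\bz\in X_F$. In particular, $B$ is the set of vectors that are both upper and lower.
\end{lemma}

\begin{proof}
Among the $\bz\in X_F$ with $\bl(\bz)\leq\bmu$, choose one minimizing $\|\bz-\by\|_1$. Suppose that $\ell_w(\bz)<\mu_w$ for some $w$. Since $\mu_w\leq\ell_w(\by)$, there is a task $u$ with $z_{uw}<y_{uw}$, and then $uw\in F$. Both assignments meet the demand of $u$, so $z_{uw'}>y_{uw'}$ for some $w'$. A small transfer from $w'$ to $w$ preserves the constraints on $\bz$ and decreases $\|\bz-\by\|_1$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:closed}
The upper vectors form a closed set stable under $\wedge$. The lower vectors form a closed set stable under $\vee$.
\end{lemma}

\begin{proof}
Let $\bmu$ be the limit of upper (resp.\ lower) vectors $\bmu^n$. For large $n$ we have $E(\bmu^n)\subseteq E(\bmu)$, so any accumulation point of their witnesses is a witness for $\bmu$.

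Now consider vectors $\bmu,\bmu'$ with witnesses $\bx,\bx'$. Let $m_u$ and $m'_u$ be the minima of $\bmu$ and $\bmu'$ on $N(u)$.

Suppose that both vectors are upper. Define $\bz\in X$ to be $\bx$ on $\delta(u)$ if $m_u\leq m'_u$, and $\bx'$ on $\delta(u)$ otherwise. Let $z_{uw}>0$. In the first case $\mu_w=m_u\leq m'_u\leq\mu'_w$, and in the second $\mu'_w=m'_u<m_u\leq\mu_w$. In both cases $uw\in E(\bmu\wedge\bmu')$. These inequalities also show that $\bz_{\delta(w)}\leq\bx_{\delta(w)}$ when $\mu_w\leq\mu'_w$, and that $\bz_{\delta(w)}\leq\bx'_{\delta(w)}$ when $\mu'_w<\mu_w$. Hence $\bl(\bz)\leq\bmu\wedge\bmu'$.

Suppose that both vectors are lower. Define $\by$ to be $\bx$ on $\delta(w)$ if $\mu_w\geq\mu'_w$, and $\bx'$ on $\delta(w)$ otherwise. Then $f_w(\by_{\delta(w)})\geq\max(\mu_w,\mu'_w)$ for all $w$. Let $y_{uw}>0$. In the first case $m_u=\mu_w\geq\mu'_w\geq m'_u$, and in the second $m'_u=\mu'_w>\mu_w\geq m_u$. In both cases $uw\in E(\bmu\vee\bmu')$. The two cases cannot occur at the same task $u$, so $\by_{\delta(u)}\leq\bx_{\delta(u)}$ or $\by_{\delta(u)}\leq\bx'_{\delta(u)}$. A completion of $\by$ in $E(\bmu\vee\bmu')$ is therefore a witness for $\bmu\vee\bmu'$.
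\end{proof}

\begin{lemma}\label{lem:least}
For every lower vector $\brho$, there is a least upper vector $\bmu\geq\brho$, and it belongs to $B$.
\end{lemma}

\begin{proof}
The upper vectors above $\brho$ form a non-empty closed set, so one of them, $\bmu$, has a minimal sum of components. It is the least one by Lemma~\ref{lem:closed}. By Lemma~\ref{lem:link}, it remains to show that $\bmu$ is lower.

Let $\by$ be a witness for $\brho$, and let $T\coloneqq\{w\colon\mu_w=\rho_w\}$. If $y_{uw}>0$ with $w\in T$, then $\mu_w=\rho_w\leq\rho_v\leq\mu_v$ for every $v\in N(u)$. Consequently,
\begin{equation}\label{eq:T}
\text{if $y_{uw}>0$ and $w\in T$, then $uw\in E(\bmu)$, and all edges of $E(\bmu)$ at $u$ end in $T$.}
\end{equation}
Let $Y$ be the compact set of all $\bx\in X(\bmu)$ such that $x_e\geq y_e$ for every edge $e$ incident to $T$. It is non-empty by~\eqref{eq:T} and completion. Every $\bx\in Y$ satisfies $\ell_w(\bx)\geq\mu_w$ for $w\in T$, so we may assume that $T\neq W$. Choose $\bx\in Y$ maximizing
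\[
\kappa\coloneqq\min_{w\notin T}\big(\ell_w(\bx)-\mu_w\big)
\]
and, subject to this, minimizing the size of the set $S\subseteq W\setminus T$ on which the minimum is attained. If $\kappa\geq0$, then $\bmu$ is lower. Suppose for a contradiction that $\kappa<0$.

Let $U_S$ be the set of tasks joined to $S$ by an edge of $E(\bmu)$. We claim that $\bx$ assigns these tasks to workers of $S$ only. Otherwise there are $uw\in E(\bmu)$ with $w\in S$, and $v\notin S$ with $x_{uv}>0$. If $v\in T$, then $y_{uv}=0$ by~\eqref{eq:T}. So in all cases a small transfer from $v$ to $w$ stays in $Y$. It either increases $\kappa$, or keeps $\kappa$ and removes $w$ from $S$, contrary to the choice of $\bx$.

Let $\bar\bx$ witness that $\bmu$ is upper. Define $\bz\in X(\bmu)$ to be $\bx$ on the edges at $U_S$ and $\bar\bx$ on the other edges. Then $\bz_{\delta(w)}=\bx_{\delta(w)}$ for $w\in S$ and, by the claim, $\bz_{\delta(w)}\leq\bar\bx_{\delta(w)}$ for $w\notin S$. Obtain $\bmu'$ from $\bmu$ by subtracting the same small positive number from the components in $S$. We have $\bl(\bz)\leq\bmu'$ because $\kappa<0$, and $\bmu'\geq\brho$ because $S\cap T=\varnothing$. Moreover, $E(\bmu')$ is obtained from $E(\bmu)$ by deleting the edges between $U_S$ and $W\setminus S$, so $\bz\in X(\bmu')$. Thus $\bmu'$ is an upper vector above $\brho$, contradicting the minimality of $\bmu$.
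\end{proof}

\begin{lemma}\label{lem:clamp}
\leavevmode
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $\bmu\leq\bmu'$ belong to $B$ and $\theta\in\R$, then $\bmu\vee(\bmu'\wedge\theta\one)\in B$.
\item If $\lambda\leq\lambda'$ and the vectors $\bmu$, $\lambda\one$, $\lambda'\one$ belong to $B$, then $\lambda\one\vee(\bmu\wedge\lambda'\one)\in B$.
\end{enumerate}
\end{lemma}

\begin{proof}
For all $\bmu$ and $\theta$, the set $E(\bmu)$ is contained in both $E(\bmu\wedge\theta\one)$ and $E(\bmu\vee\theta\one)$. Hence $\bmu\wedge\theta\one$ is lower if $\bmu$ is lower, and $\bmu\vee\theta\one$ is upper if $\bmu$ is upper. In each of the identities
\[
\bmu\vee(\bmu'\wedge\theta\one)=\bmu'\wedge(\bmu\vee\theta\one)\qquad\text{and}\qquad\lambda\one\vee(\bmu\wedge\lambda'\one)=\lambda'\one\wedge(\bmu\vee\lambda\one),
\]
Lemma~\ref{lem:closed} then shows that the left-hand side is lower and the right-hand side is upper. Lemma~\ref{lem:link} concludes.
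\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lattice}]
\emph{Lattice structure.} Let $A\subseteq B$, possibly empty, and take $M$ such that $-M\one$ lies below all load vectors. The componentwise supremum $\brho$ of $A\cup\{-M\one\}$ is a limit of finite maxima of lower vectors, so it is lower. The vector provided by Lemma~\ref{lem:least} is the least element of $B$ above $A$. Every subset of $B$ thus has a join, and $B$ is a non-empty complete lattice. Let $\bl^-$ and $\bl^+$ be its least and greatest elements.

\smallskip

\emph{Lexicographic optima.} Dec-min and inc-max load vectors exist by compactness. They admit no tighter load vector, so they belong to $B$. Any element of $B$ other than $\bl^-$ lies above $\bl^-$ and is thus strictly worse in the dec-min order. Likewise, any element other than $\bl^+$ is strictly worse than $\bl^+$ in the inc-max order.

\smallskip

\emph{Contractibility.} By Lemma~\ref{lem:clamp}(a), the continuous map $(\bmu,\theta)\mapsto\bl^-\vee(\bmu\wedge\theta\one)$ sends $B\times\R$ to $B$. It is the identity of $B$ for $\theta=\max_w\ell_w^+$, and it is constant for $\theta=\min_w\ell_w^-$.

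\smallskip

\emph{Polytopes.} Consider an ordered partition $(W_1,\ldots,W_k)$ of $W$ into non-empty sets. Let $U_i$ consist of the tasks with a neighbor in $W_i$ and none in $W_1\cup\dots\cup W_{i-1}$. Let $G_i$ be the subgraph induced by $U_i\cup W_i$, and let $F$ be the union of the edge sets of the $G_i$. Then $X_F$ is a product with one factor for each $G_i$, and the loads in $W_i$ depend only on the $i$th factor.

Let $I_i$ be the set of $\lambda$ for which some point of $X_F$ gives load $\lambda$ to all of $W_i$. It is compact. It is an interval, possibly empty, by Lemma~\ref{lem:link} applied to assignments that agree outside $G_i$. The vectors equal to $\lambda_i$ on $W_i$, with $\lambda_i\in I_i$ and $\lambda_1\leq\dots\leq\lambda_k$, form a polytope. Each such vector $\bmu$ is the load vector of a point of $X_F$ and satisfies $F\subseteq E(\bmu)$, so the polytope lies in $B$. Conversely, every $\bmu\in B$ lies in the polytope of the partition into its level sets.

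\smallskip

\emph{Dimension.} The dimension of this polytope is at most the number of $I_i$ with more than one point. The $G_i$ are vertex-disjoint, so it suffices to find a cycle in each corresponding $G_i$. Let $\bx$ and $\bx'$ realize $\lambda<\lambda'$ in $I_i$. Orient an edge $e$ of $G_i$ towards $U_i$ if $x'_e>x_e$, and towards $W_i$ if $x'_e<x_e$. Every worker of $W_i$ has an outgoing arc, and so does every task with an incoming arc. There is thus a directed cycle.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:path}]
We have $\bc^\theta=\bl^-\vee(\bl^+\wedge\theta\one)\in B$ by Lemma~\ref{lem:clamp}(a). The components of $\bc^\theta$ larger than $\theta$ are exactly those of $\bl^-$ larger than $\theta$. Its components smaller than $\theta$ are exactly those of $\bl^+$ smaller than $\theta$.

Suppose that a load vector $\bmu$ is tighter than $\bc^\theta$, with set $D$. Let $m<M$ be the extreme values of $\bc^\theta$ on $D$. If $M>\theta$, then each value above $M$ occurs equally often in $\bmu$ and in $\bl^-$, while $M$ occurs less often in $\bmu$. This is impossible since $\bl^-$ is dec-min. Otherwise $m<\theta$, and the symmetric argument contradicts the fact that $\bl^+$ is inc-max.

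Conversely, let $\bmu$ be a load vector admitting no tighter one. Then $\bmu\in B$, so $\bl^-\leq\bmu\leq\bl^+$, and $c_w^\theta$ lies between $\theta$ and $\mu_w$ for all $\theta$ and $w$. Set
\[
p\coloneqq\max\{\mu_w\colon\mu_w>\ell_w^-\}\qquad\text{and}\qquad q\coloneqq\min\{\mu_w\colon\mu_w<\ell_w^+\},
\]
with $\max\varnothing=-\infty$ and $\min\varnothing=+\infty$. Suppose that $q<p$. Choose $\theta\in(q,p)$ and let $D\coloneqq\{w\colon c_w^\theta\neq\mu_w\}$. Each $w\in D$ satisfies $\theta\leq c^\theta_w<\mu_w\leq p$ or $q\leq\mu_w<c_w^\theta\leq\theta$, and $D$ contains the workers that define $p$ and $q$. So $\bc^\theta$ is tighter than $\bmu$, a contradiction. Hence $p\leq q$, and $\bmu=\bc^\theta$ for every real $\theta\in[p,q]$.

We turn to the second part. We have $\alpha=\max_w\ell^-_w$ and $\beta=\min_w\ell_w^+$. If $\alpha\leq\beta$, then $\bc^\alpha$ is constant, which is excluded. So $\beta<\theta<\alpha$ for $\theta\coloneqq(\alpha+\beta)/2$, and $\bc^\theta\in[\beta,\alpha]^W$. Every load vector in this box has maximum $\alpha$ and minimum $\beta$.

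Let $\bmu$ be a load vector with dec-min differences, which exists by compactness. Its largest difference is at most $\alpha-\beta$, so it lies in $[\beta,\alpha]^W$ as well. For non-empty $D\subseteq W$, its largest difference involving a worker of $D$ is
\[
\frac{\alpha-\beta}2+\max_{w\in D}|\mu_w-\theta|.
\]
Therefore no load vector $\bmu'\in[\beta,\alpha]^W$ can agree with $\bmu$ outside $D$ and satisfy $\max_D|\mu'_w-\theta|<\max_D|\mu_w-\theta|$. A tighter load vector would do so, and thus $\bmu\in B$. Then $\bl^-\leq\bmu\leq\bl^+$, and $\bc^\theta$ would also do so if $D=\{w\colon c^\theta_w\neq\mu_w\}$ were non-empty. Hence $\bmu=\bc^\theta$.
\end{proof}

\section{Proof of Theorem~\ref{thm:retract}}\label{sec:retract}

The idea is to perturb an assignment by charging each worker a price proportional to the resulting load, and to let the factor of proportionality go to infinity. Regularized balance conditions are a familiar tool for unit coefficients~\cite{Haj96,AS}, and Lemma~\ref{lem:compare} is a comparison argument of the kind used for gross substitutes~\cite{BGH}. The point here is that the regularized problem keeps a unique solution at infinity, although the balanced loads are not unique.

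For $\bp\in\R^E$, define $P(\bp)\in X$ by
\[
P(\bp)_{uw}\coloneqq\max(0,\,p_{uw}+\tau_u),
\]
where $\tau_u$ is chosen so that the demand of $u$ is met. As a function of $\tau_u$, the value of $f_u$ is continuous, first equal to $f_u(\boldsymbol0)<d_u$, then strictly increasing, and eventually larger than $d_u$. So $\tau_u$ exists and is unique. It is locally bounded in $\bp$, and hence continuous by uniqueness. Since $P(\bx)=\bx$ for $\bx\in X$, the compact set $X$ is a retract of $\R^E$. It is thus contractible, and it has the fixed point property by Brouwer's theorem.

For $\bpi\in\R^W$, we write $\bp-\bpi$ for the vector with components $p_{uw}-\pi_w$.

\begin{lemma}\label{lem:compare}
Let $\bz=P(\bp-\bpi)$ and $\bz'=P(\bp-\bpi')$ be distinct, and let $D\coloneqq\{w\colon\bz_{\delta(w)}\neq\bz'_{\delta(w)}\}$. If $w$ maximizes $\bpi'-\bpi$ over $D$, then $\ell_w(\bz')<\ell_w(\bz)$. If $w$ minimizes it over $D$, then $\ell_w(\bz')>\ell_w(\bz)$.
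\end{lemma}

\begin{proof}
Let $\tau_u$ and $\tau'_u$ be the numbers defining $\bz$ and $\bz'$, and let $w$ be a maximizer. Suppose that $z'_{uw}>z_{uw}$ for some $u$. Then $z'_{uv}<z_{uv}$ for some $v$, which belongs to $D$. The two inequalities give
\[
\pi'_w-\pi_w<\tau'_u-\tau_u<\pi'_v-\pi_v,
\]
a contradiction. So $\bz'_{\delta(w)}\leq\bz_{\delta(w)}$, and these two vectors are distinct. This proves the first statement. The second follows by exchanging $\bz$ and $\bz'$.
\end{proof}

Let $\bx,\bz\in X$. For $K\in[0,\infty)$, we call $\bz$ a \emph{$K$-response} to $\bx$ if $\bz=P(\bx-K\bl(\bz))$. We call it an \emph{$\infty$-response} to $\bx$ if it is balanced and $\bz=P(\bx-\bpi)$ for some $\bpi\in\R^W$. In the latter case,
\begin{equation}\label{eq:shift}
\bz=P\big(\bx-(\bpi+L\bl(\bz))\big)\qquad\text{for all $L\geq0$.}
\end{equation}
Indeed, add $L\min_{v\in N(u)}\ell_v(\bz)$ to $\tau_u$. The quantities whose positive parts define $\bz$ are then unchanged on the support of $\bz$, and they do not increase elsewhere.

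\begin{lemma}\label{lem:response}
Let $0\leq K\leq K'\leq\infty$. Let $\bz$ be a $K$-response and $\bz'$ a $K'$-response to $\bx$, with $\bz\neq\bz'$. Then $K<K'$, and $\bl(\bz')$ is tighter than $\bl(\bz)$.
\end{lemma}

\begin{proof}
Write $\bmu\coloneqq\bl(\bz)$ and $\bmu'\coloneqq\bl(\bz')$, and let $D$ be as in Lemma~\ref{lem:compare}. The two load vectors agree outside $D$.

Suppose that $K=K'$. Then $K>0$, since the only $0$-response is $\bx$. If $K$ is finite, apply Lemma~\ref{lem:compare} to the prices $K\bmu$ and $K\bmu'$. If $K=\infty$, apply it to the prices $\bpi+L\bmu$ and $\bpi'+L\bmu'$ given by~\eqref{eq:shift}, with $L$ large. In both cases, a maximizer (resp.\ minimizer) of the difference of prices over $D$ is a maximizer (resp.\ minimizer) of $\bmu'-\bmu$ over $D$. So $\bmu'-\bmu$ has a negative maximum and a positive minimum on $D$, which is absurd.

Suppose that $K<K'<\infty$. Let $w$ maximize $K'\bmu'-K\bmu$ over $D$. Then $\mu'_w<\mu_w$, and every $v\in D$ satisfies
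\[
K'\mu'_v\leq K\mu_v+K'\mu'_w-K\mu_w<K\mu_v+(K'-K)\mu_w\leq K'\max_D\bmu.
\]
With a minimizer in place of $w$, the same computation gives $\mu'_v>\min_D\bmu$.

Suppose finally that $K<K'=\infty$. Use the prices $K\bmu$ and $\bpi'+L\bmu'$, with $L$ large. A maximizer $w$ of their difference over $D$ maximizes $\bmu'$ over $D$, so $\max_D\bmu'=\mu'_w<\mu_w\leq\max_D\bmu$. Symmetrically, $\min_D\bmu'>\min_D\bmu$.
\end{proof}

\begin{lemma}\label{lem:graph}
The triples $(\bx,K,\bz)$ such that $\bz$ is a $K$-response to $\bx$ form a closed subset of $X\times[0,\infty]\times X$.
\end{lemma}

\begin{proof}
Let such triples $(\bx^n,K_n,\bz^n)$ converge to $(\bx,K,\bz)$. If $K<\infty$, the continuity of $P$ and $\bl$ suffices. Assume that $K=\infty$.

We first show that $\bz=P(\bx-\bpi)$ for some $\bpi$. Passing to a subsequence, we may assume that all $\bz^n$ have the same support $F$. Consider the pairs $(\bp,\by)\in\R^E\times\R^E$ for which there are numbers $\tau_u$ and $\pi_w$ with
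\[
y_{uw}=p_{uw}+\tau_u-\pi_w\geq0\quad(uw\in F),\qquad y_{uw}=0\geq p_{uw}+\tau_u-\pi_w\quad(uw\in E\setminus F).
\]
They form a projection of a polyhedron, hence a closed set. This set contains every $(\bx^n,\bz^n)$, and therefore $(\bx,\bz)$. As $\bz\in X$, we get $\bz=P(\bx-\bpi)$.

We now show that $\bz$ is balanced. Let $z_{uw}>0$ and $v\in N(u)$, and take $n$ so large that $z^n_{uw}>0$. If $K_n=\infty$, then $\ell_w(\bz^n)\leq\ell_v(\bz^n)$. Otherwise, for some $\tau$,
\[
0<x^n_{uw}+\tau-K_n\ell_w(\bz^n)\qquad\text{and}\qquad z^n_{uv}\geq x^n_{uv}+\tau-K_n\ell_v(\bz^n).
\]
Hence $K_n(\ell_w(\bz^n)-\ell_v(\bz^n))\leq x^n_{uw}+z^n_{uv}$, and the right-hand side is bounded. In the limit, $\ell_w(\bz)\leq\ell_v(\bz)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:retract}]
For finite $K$, a $K$-response to $\bx$ exists by the fixed point property of $X$. By Lemma~\ref{lem:graph}, any accumulation point of these responses as $K\to\infty$ is an $\infty$-response. For each $K$, the response is unique by Lemma~\ref{lem:response}. The response is thus a map from $X\times[0,\infty]$ to the compact set $X$ with a closed graph, so it is continuous.

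Let $h(\bx,t)$ be the response to $\bx$ for $K=t/(1-t)$. The first property holds by definition. The second is~\eqref{eq:shift} with $\bz=\bx$ and $\bpi=\boldsymbol0$, and the third is Lemma~\ref{lem:response}. Finally, $\Xbal$ is a retract of the contractible set $X$, so it is contractible.
\end{proof}

\section{Proof of Theorem~\ref{thm:universal}}\label{sec:universal}

We show that balanced loads can simulate any system of equations built from minima and maxima. The theorem then reduces to facts about fixed points of monotone Boolean maps. These facts are folklore, and we include their short proofs.

A \emph{network} is a finite non-empty set $V$ of nodes, each having a type, $\max$ or $\min$, and two \emph{inputs} in $V$. The inputs may coincide with each other or with the node. A \emph{solution} is a vector $\bs\in\R^V$ such that each $s_v$ is the maximum or minimum, according to the type of $v$, of the values at its inputs.

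\begin{lemma}\label{lem:simulate}
Given a network, one can construct in polynomial time an instance as in Theorem~\ref{thm:universal}, rationals $C$ and $\eta>0$, and a surjection $r\colon W\to V$ such that
\[
B\cap[C-\eta,C+\eta]^W=\big\{C\one+\bs\circ r\colon\bs\in[-\eta,\eta]^V\text{ is a solution}\big\}.
\]
\end{lemma}

\begin{proof}
Let $n\coloneqq|V|$ and $\gamma\coloneqq1+\varepsilon$. Let $k$ be the least integer with $\gamma^k\geq16n$, and set $\eta\coloneqq1/(4nk)$ and $C\coloneqq6(\gamma+2n+2)$.

\smallskip

\emph{Construction.} Every node is a worker, fixed by $r$. For each node $v$ and each of its two inputs $v'$, we add a \emph{wire} from $v'$ to $v$. Setting $w_0\coloneqq v'$, it consists of
\begin{itemize}
\item new workers $w_1,\ldots,w_k$, all sent to $v'$ by $r$;
\item for $j=1,\ldots,k$, a task $u_j$ of demand $12$, adjacent to $w_{j-1}$ with coefficient $1$ and to $w_j$ with coefficient $\gamma$;
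\item a \emph{gate}, which is a task of demand $4$ adjacent to $w_k$ and to $v$, with coefficients $1$.
\end{itemize}
On a wire, an assignment is described by numbers $y_1,\ldots,y_k\in[-6,6]$ and $y_{k+1}\in[0,4]$. The workers $w_{j-1}$ and $w_j$ receive the amounts $6+y_j$ and $6-y_j$ of $u_j$. The workers $w_k$ and $v$ receive the amounts $y_{k+1}$ and $4-y_{k+1}$ of the gate.

For a node $v$, let $q_v\in[0,8]$ be the total amount it receives from the gates of the two wires ending at $v$. Let $e_v$ be the sum of the numbers $y_1$ over the wires starting at $v$. Set $b_v\coloneqq2$ if $v$ has type $\max$, and $b_v\coloneqq6$ otherwise. Finally, give each worker a task adjacent to no one else, with coefficient $1$, and choose its demand so that
\begin{equation}\label{eq:loads}
\ell_{w_j}=C+y_{j+1}-\gamma y_j\quad(1\leq j\leq k),\qquad\qquad\ell_v=C-b_v+q_v+e_v\quad(v\in V).
\end{equation}
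These demands are $C-6\gamma-6$ for $w_j$ with $1\leq j<k$, then $C-6\gamma$ for $w_k$, and $C-b_v-6o_v$ for $v$, where $o_v\leq2n$ is the number of wires starting at $v$. All of them are positive.

\smallskip

\emph{An estimate.} Suppose that, on every wire, real numbers $y_j$ satisfy $y_{k+1}\in[0,4]$ and $|y_{j+1}-\gamma y_j|\leq\eta$ for $1\leq j\leq k$. By downward induction, $|y_j|\leq4\gamma^{-(k+1-j)}+(k+1-j)\eta$. In particular $|y_1|\leq1/(2n)$, and
\begin{equation}\label{eq:small}
|y_j|<6\quad\text{for all $j$},\qquad\qquad|e_v|\leq1\quad\text{for all $v\in V$}.
\end{equation}

\smallskip

\emph{From balanced loads to solutions.} Consider a balanced assignment with loads in $[C-\eta,C+\eta]$. By~\eqref{eq:loads}, the estimate applies. Each $u_j$ is then performed in part by both of its neighbors, which must have equal loads. So the load vector is $C\one+\bs\circ r$ for some $\bs\in[-\eta,\eta]^V$. Moreover, $|q_v-b_v|=|s_v-e_v|<2$.

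If $v$ has type $\max$, then $0<q_v<4$. Since $q_v<4$, the last worker of each wire ending at $v$ performs part of its gate, so $s_{v'}\leq s_v$ for both inputs $v'$. Since $q_v>0$, we have $s_v\leq s_{v'}$ for one of them.

If $v$ has type $\min$, then $4<q_v<8$. Since $q_v>4$, the node $v$ performs part of both gates, so $s_v\leq s_{v'}$ for both inputs $v'$. Since $q_v<8$, we have $s_{v'}\leq s_v$ for one of them. Thus $\bs$ is a solution.

\smallskip

\emph{From solutions to balanced loads.} Let $\bs\in[-\eta,\eta]^V$ be a solution and $\bmu\coloneqq C\one+\bs\circ r$. However the gates are assigned, we can solve~\eqref{eq:loads} for $y_k,\ldots,y_1$ so that $\ell_{w_j}=\mu_{w_j}$ for $1\leq j\leq k$ on every wire. By~\eqref{eq:small}, this gives an assignment with $|e_v|\leq1$. All edges at the tasks other than the gates belong to $E(\bmu)$.

First give the gate of each wire from $v'$ to $v$ entirely to $w_k$ if $s_{v'}\leq s_v$, and entirely to $v$ otherwise. The resulting assignment lies in $X(\bmu)$. It has $q_v=0$ for type $\max$ and $q_v\leq4$ for type $\min$. So $\ell_v\leq C-1\leq\mu_v$ for all nodes, and $\bmu$ is upper.

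Next give the gate entirely to $v$ if $s_v\leq s_{v'}$, and entirely to $w_k$ otherwise. This assignment also lies in $X(\bmu)$. It has $q_v\geq4$ for type $\max$ and $q_v=8$ for type $\min$. So $\ell_v\geq C+1\geq\mu_v$ for all nodes, and $\bmu$ is lower. By Lemma~\ref{lem:link}, $\bmu\in B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
Consider a system of equations $s_a=\Phi_a(\bs)$, one for each variable, where each $\Phi_a$ is a formula built from the variables by binary minima and maxima. It becomes a network if we create a node for each variable and for each operation, and let both inputs of the node $a$ be the output of $\Phi_a$. Restriction to the variables is an order isomorphism between the solutions of the network and those of the system, and it preserves the set of values taken. We may therefore specify networks by such systems.

For $\bs\in\R^V$ and $t\in\R$, let $\bs^t$ be equal to $\eta$ where $s_v>t$, and to $-\eta$ elsewhere. This operation commutes with minima and maxima, so $\bs$ is a solution if and only if every $\bs^t$ is. The vectors $\bs^t$ form a chain, and a vector $\bs\in[-\eta,\eta]^V$ is their average over $t\in[-\eta,\eta]$. Conversely, if $\bs$ is a convex combination of a chain in $\{-\eta,\eta\}^V$, then each $\bs^t$ belongs to the chain or is constant. Constant vectors are solutions. Hence the solutions in $[-\eta,\eta]^V$ are exactly the convex combinations of chains of solutions in $\{-\eta,\eta\}^V$. The latter solutions correspond to those in $\{0,1\}^V$. We set $\lambda\coloneqq C-\eta$ and $\lambda'\coloneqq C+\eta$, and note that $\lambda\one$ and $\lambda'\one$ belong to $B$.

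\smallskip

\emph{Proof of} (i). Let $A$ be $\Lambda$ without its least element, and consider the system
\[
s_a=\max\Big\{\min_{b\in S}s_b\colon\varnothing\neq S\subseteq A,\ a\leq\textstyle\bigvee S\Big\}\qquad(a\in A).
\]
The indicator of $H\subseteq A$ is a solution if and only if $H=\{a\in A\colon a\leq\bigvee H\}$. These sets are the sets $\{a\in A\colon a\leq c\}$ with $c\in\Lambda$, and they form a poset isomorphic to $\Lambda$. With Lemma~\ref{lem:simulate} and the preceding paragraph, it only remains to check that $B\cap\{\lambda,\lambda'\}^W$ is a sublattice of $B$.

Let $\bmu$ be the join in $B$ of two of its elements. Then $\lambda\one\leq\bmu\leq\lambda'\one$. Replacing all components of $\bmu$ smaller than $\lambda'$ by $\lambda$ is an operation of the form $\bs\mapsto\bs^t$, so it gives an element of $B$. This element lies below $\bmu$ and above the two given elements, and thus equals $\bmu$. Meets are treated symmetrically.

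\smallskip

\emph{Proof of} (ii). The problem is in $\mathsf{NP}$: once the ordered partition of $W$ into level sets is given, the existence of the required assignment is a linear programming problem.

For hardness, take a formula in conjunctive normal form with at least one clause and no empty clause. Introduce a variable $s_a$ for every literal $a$, whose negation is written $\bar a$, and two further variables, subject to
\[
s_{\mathrm{sat}}=\min_{Q\text{ clause}}\,\max_{a\in Q}s_a,\qquad s_{\mathrm{bad}}=\max_a\,\min(s_a,s_{\bar a}),\qquad s_a=\max\big(s_{\mathrm{bad}},\min(s_a,s_{\mathrm{sat}})\big).
\]
Consider a solution with values in $\{0,1\}$. If $s_{\mathrm{bad}}=1$, then all values are $1$. If $s_{\mathrm{bad}}=s_{\mathrm{sat}}=0$, then all values are $0$. In the remaining case, the literals of value $1$ are consistent and meet every clause. Conversely, a satisfying truth assignment gives a solution with $s_{\mathrm{sat}}=1$ and $s_{\mathrm{bad}}=0$. So the system has a non-constant solution in $\{0,1\}$, or equivalently in $[-\eta,\eta]$, if and only if the formula is satisfiable.

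Apply Lemma~\ref{lem:simulate}. If the formula is satisfiable, then some element of $B$ takes both values $C-\eta$ and $C+\eta$. Conversely, suppose that $\bmu\in B$ has a component below $C$ and a component above $C$. By Lemma~\ref{lem:clamp}(b), $\lambda\one\vee(\bmu\wedge\lambda'\one)$ is a non-constant element of $B\cap[\lambda,\lambda']^W$, so the formula is satisfiable.
\end{proof}

\section{Concluding remarks}\label{sec:concl}

\subsection{Uniqueness}
Fix a graph without isolated vertices and positive coefficients $a_e$. Then $B$ is a single point for all positive demands if and only if $a_{uw}=p_uq_w$ for some positive numbers $p_u$ and $q_w$. In other words, Proposition~\ref{prop:classical} extends to all demands only for rescalings of the unit-coefficient model.

Indeed, if the coefficients factor, then $\sum_w\ell_w/q_w$ is constant on $X$, and $\bl^-\leq\bl^+$ forces $\bl^-=\bl^+$. Conversely, choose $\bx$ with positive components and all loads equal to $1$, and define the demands so that $\bx\in X$. Then $\one\in B$. If $B$ is a single point, then $\one$ is dec-min, so it is a componentwise minimal point of the polytope $\bl(X)$. By linear programming duality, it minimizes some form $\sum_w\ell_w/q_w$ with all $q_w>0$. Since $\bx$ has full support, $a_{uw}/q_w$ does not depend on $w\in N(u)$.

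\subsection{Algorithms}
For linear instances with rational data, $\bl^-$ and $\bl^+$ can be computed in polynomial time by iterated linear programming~\cite{NO}. This gives the whole path of Corollary~\ref{cor:path}, and the exact range of each worker's load over the balanced assignments. It also gives the worst values of $\ell^{\max}$ and $\ell^{\min}$ on $\Xbal$, namely $\max_w\ell^+_w$ and $\min_w\ell^-_w$. By Theorem~\ref{thm:universal}(ii), it is nevertheless hard to tell whether one balanced assignment can be bad for both criteria at once.

\subsection{Relation with monotone Boolean networks}
The dimension bound of Theorem~\ref{thm:lattice} parallels a result of Aracena, Richard, and Salinas~\cite{ARS}, who bound the length of a chain of fixed points of a monotone Boolean network in terms of its disjoint cycles. Our simulation of such networks puts no restriction on the shape of $G$. We do not know whether Theorem~\ref{thm:universal} remains true when $G$ is required to be planar.

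\end{document}
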